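# Determinantal Monte Carlo without a central limit theorem: The tails of the Ermakov–Zolotukhin estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ermakov–Zolotukhin estimator draws $N$ nodes from a determinantal point process, interpolates the integrand at those nodes, and integrates the interpolant. In regression the same procedure is called volume sampling. Its mean and variance have been known exactly since 1960, but whether its standardized error is asymptotically normal has remained open. We show that the central limit theorem fails in every dimension. For orthogonal polynomials on an interval, the standardized error tends to zero in probability for every integrand, although its variance equals one. In higher dimensions, normality fails for integrands of any finite smoothness, both for the multivariate Jacobi ensemble and on the torus. The main tool is a lower bound on the tail of the quadrature weights that holds for every real basis in general position under a mild leverage condition. The bound is uniform in $N$ and has the optimal exponent. It also shows that with noisy responses the error has an infinite third moment and stays a constant distance from the normal law.

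## 1 Introduction

Let $\mu$ be a probability measure, let $\varphi_0=1,\varphi_1,\varphi_2,\dots$ be real orthonormal functions in $L^2(\mu)$, and let $V_N$ be the span of the first $N$ of them. We wish to estimate $\int f\,d\mu$ from $N$ values of $f$. Put
$$D(x_1,\dots,x_N)=\det[\varphi_{j-1}(x_i)]_{i,j=1}^N .$$
We assume throughout that the basis is in *general position*, meaning that $D\ne0$ almost everywhere under $\mu^N$. Polynomial and trigonometric bases have this property whenever $\mu$ has a density.

Draw the nodes from the law $P$ with density $D^2/N!$ with respect to $\mu^N$. Let $w\in\mathbb R^N$ be the weights that integrate $V_N$ exactly, so that $\sum_iw_i\varphi_j(x_i)=\mathbf 1\{j=0\}$ for $j<N$. The *Ermakov–Zolotukhin (EZ) estimator* is $\hat I_N(f)=\sum_iw_if(x_i)$. Write $\sigma_N(f)$ for the $L^2(\mu)$ distance from $f$ to $V_N$.

**Theorem 1 (Ermakov and Zolotukhin, 1960).** *For every $f\in L^2(\mu)\setminus V_N$, the standardized error*
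$$\Delta_N(f)=\frac{\hat I_N(f)-\int f\,d\mu}{\sigma_N(f)}$$
*has mean $0$ and variance $1$.*

Normal confidence intervals would require more, namely $\Delta_N(f)\Rightarrow\mathcal N(0,1)$. Bardenet and Hardy (2020) proved a central limit theorem (CLT) for a different estimator built on the same nodes. Gautier, Bardenet and Valko (2019) compared the two estimators on the multivariate Jacobi ensemble and examined numerically whether EZ has Gaussian fluctuations too. They observed outliers, suspected ill-conditioning, and left the question open. We answer it in the negative.

### 1.1 Failure of the central limit theorem

In dimension one, all of the variance comes from events of vanishing probability.

**Theorem 2.** *Let $\mu$ have a density on $[-1,1]$ that is positive almost everywhere, and let $(\varphi_j)$ be its orthonormal polynomials. Then*
$$\lim_{N\to\infty}\ \sup_{f\in L^2(\mu)\setminus V_N}\mathbb E\,|\Delta_N(f)|=0 .$$

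So there is no integrand for which the CLT holds. In dimension $d\ge2$ we treat two settings.

1. *Jacobi ensemble.* Here $\mu$ is a product of measures on $[-1,1]$ with densities proportional to $(1-x)^a(1+x)^b$, where $a,b\ge-\frac12$ may depend on the coordinate. The basis consists of products of orthonormal polynomials, ordered by their largest coordinate degree.
2. *Torus.* Here $\mu$ is uniform on $\mathbb R^d/\mathbb Z^d$. The basis consists of $1$, $\sqrt2\cos(2\pi m\cdot x)$ and $\sqrt2\sin(2\pi m\cdot x)$, ordered by $\|m\|_\infty$. We take $N=(2n+1)^d$, so that $V_N$ is translation invariant.

Let $\mathrm{Kol}(\Delta)$ be the Kolmogorov distance between the law of $\Delta$ and $\mathcal N(0,1)$. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$.

**Theorem 3.** *Let $d\ge2$ and $\gamma>1/2$.*

*(a) For the Jacobi ensemble, let $a_k\asymp k^{-\gamma}$ and $f=\sum_k\epsilon_ka_k\varphi_k$. For almost every sequence of independent uniform signs $\epsilon_k$,*
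$$\limsup_{N\to\infty}\mathrm{Kol}(\Delta_N(f))>0 .$$

*(b) On the torus, every real $f$ whose Fourier coefficients satisfy $|\hat f(m)|\asymp\|m\|^{-\gamma d}$ has*
$$\liminf_{N\to\infty}\mathrm{Kol}(\Delta_N(f))>0 .$$

Taking $\gamma$ large gives integrands with any prescribed number of continuous derivatives. An explicit example for (b) is a function that equals $\|x\|^3$ near the origin and is smooth elsewhere.

### 1.2 A tail bound for general bases

Theorem 3 rests on a property of the weights that needs no geometry. Let $K(x)=\sum_{j=1}^{N-1}\varphi_j(x)^2$ be the leverage function of the nonconstant basis functions. Call the basis *$B$-balanced* if
$$\int K\,\mathbf 1\{K>B(N-1)\}\,d\mu\le\frac{N-1}4 .$$
Since $\int K\,d\mu=N-1$, this asks that three quarters of the total leverage lie where $K$ is at most $B$ times its mean. Both settings above are balanced with $B$ independent of $N$ (see Section 5).

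**Theorem 4.** *For every $N\ge2$, every $B$-balanced basis and every $t\ge1$,*
$$\mathbb E\|w\|^2=1\qquad\text{and}\qquad\mathbb E\big[\|w\|^2\,\mathbf 1\{\|w\|\ge t\}\big]\ge\frac1{512\,B^{3/2}\,t}.$$
*In particular, $\mathbb E\|w\|^3=\infty$.*

**Corollary 5.** *In the setting of Theorem 4, let $f\in L^2(\mu)$, and add to each evaluation independent centered noise of variance $s^2>0$. The standardized error $\Delta$ of the EZ estimator satisfies $\mathbb E|\Delta|^3=\infty$ and $\mathrm{Kol}(\Delta)\ge c$, where $c>0$ depends only on $B$ and $\|f\|/s$.*

The order $1/t$ in Theorem 4 is attained by Gaussian features (see Section 4). The proof never uses $\varphi_0=1$. After a rotation of the basis, it therefore applies to any linear functional of a volume-sampled regression fit.

### 1.3 Outline of the method

Both arguments remove the constant function from the basis and put something else in its place.

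1. *An independent point.* The quantity $\|w\|^2$ is the likelihood ratio of a determinantal sample of size $N-1$, padded with one independent point, against $P$. Under the padded law, conditioning on all but two nodes exposes a positive definite kernel. This forces $1/\|w\|$ to put mass near zero and gives Theorems 3 and 4.
2. *The residual of $f$.* The quantity $\Delta_N(f)^2$ is the likelihood ratio of two determinantal processes. In dimension one, a single sample tells them apart with probability tending to one. This gives Theorem 2.

## 2 Related work

**Determinantal Monte Carlo.** The estimator of Bardenet and Hardy (2020) is a linear statistic of the nodes, whereas each EZ weight depends on all the nodes. Gautier et al. (2019) gave a short proof of Theorem 1, and Belhadji (2021) computed the mean square worst-case error of EZ in reproducing kernel Hilbert spaces. To our knowledge, earlier analyses of EZ concern only its first two moments.

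**Volume sampling.** Dereziński and Warmuth (2017) obtained the corresponding moment formulas for least squares; see Epperly, Kressner and Nakatsukasa (2026) for a recent account. Dereziński, Warmuth and Hsu (2018) constructed particular designs on which volume sampling performs poorly. The same authors (2022) showed that determinantal rescaling of an i.i.d. sample amounts to padding a determinantal sample with independent points. Lemma 6(b) below is the one-point case of their decomposition.

**Small singular values.** Rudelson and Vershynin (2008) proved an upper bound on the least singular value of a square matrix with independent subgaussian entries. Theorem 4 is an ill-conditioning statement of the same kind, with dependence both within and between rows. Its proof uses the classical principle that a law with nonnegative characteristic function has substantial mass near zero.

**Critical multiplicative chaos.** On the circle, the EZ error for the first omitted frequency is a middle coefficient of the characteristic polynomial of a Haar unitary matrix. Najnudel, Paquette and Simm (2023) proved that this coefficient tends to zero; see also Soundararajan and Zaman (2022). That result is the closest precedent for Theorem 2, which covers all residuals at once and general reference measures. The last step of our proof is the standard argument for the degeneracy of critical Gaussian multiplicative chaos, a phenomenon discovered by Kahane (1985).

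## 3 Replacing the constant function

For a subspace $U\subset L^2(\mu)$ with orthonormal basis $u_1,\dots,u_n$, let $\mathrm{DPP}(U)$ be the law with density $\det[u_j(x_i)]^2/n!$. Thus $P=\mathrm{DPP}(V_N)$. We use three standard consequences of the Cauchy–Binet formula. The expected number of nodes in a set $A$ is $\int_A\sum_ju_j^2\,d\mu$, and for bounded $\psi$,
$$\mathbb E\,e^{\sum_i\psi(x_i)}=\det\Big[\int u_ju_l\,e^{\psi}d\mu\Big],\qquad \mathrm{Var}\sum_i\psi(x_i)=\|(I-\Pi_U)\psi\Pi_U\|_{\rm HS}^2, \tag{1}$$
where $\Pi_U$ is the orthogonal projection onto $U$.

Let $V^\circ=\mathrm{span}(\varphi_1,\dots,\varphi_{N-1})$ and $\phi(x)=(\varphi_1(x),\dots,\varphi_{N-1}(x))$. Define the cofactors $c_i=(-1)^{i-1}\det[\phi(x_l)]_{l\ne i}$. They satisfy
$$\sum_ic_i\phi(x_i)=0,\qquad\sum_ic_i\varphi_0(x_i)=D,\qquad w=c/D .$$
Put $v=c/\|c\|$ and $Z=D/\|c\|$, so that $w=v/Z$. For a function $h$, write $v(h)=\sum_iv_ih(x_i)$ and $w(h)=\sum_iw_ih(x_i)$. Then $v(\varphi_0)=Z$, and $v(h)=0$ for $h\in V^\circ$.

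**Lemma 6.** *(a) Let $g=(f-\Pi_{V_N}f)/\sigma_N(f)$ and $P_g=\mathrm{DPP}(V^\circ\oplus\mathbb Rg)$. Then $\Delta_N(f)^2=dP_g/dP$.*

*(b) The density $\|c\|^2/N!$ defines a probability measure $Q$, with $dQ/dP=\|w\|^2=Z^{-2}$ and $\mathbb E_QZ^2=1$. Let $S\sim\mathrm{DPP}(V^\circ)$ and $X\sim\mu$ be independent. For every $F\ge0$ that is symmetric in its last $N-1$ arguments,*
$$\mathbb E_Q\sum_iv_i^2F(x_i,x_{-i})=\mathbb E\,F(X,S). \tag{2}$$

*Proof.* We have $\Delta_N(f)=w(g)=\sum_ic_ig(x_i)/D$. The numerator is the determinant $D$ with $\varphi_0$ replaced by $g$, which gives (a). For (b), note that $c_i^2/(N-1)!$ is the density under which $x_{-i}\sim\mathrm{DPP}(V^\circ)$ and $x_i\sim\mu$ are independent. Summing over $i$ gives (2), and taking $F=1$ shows that $Q$ has mass one. The other claims follow by dividing the densities. ∎

We will pass from tails to non-normality as follows. Let $G\sim\mathcal N(0,1)$. If $\mathbb E\Delta^2=1$, then $\mathbb E(\Delta^2-t)_+=1-\int_0^t\Pr(\Delta^2>u)\,du$, and hence
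$$\mathbb E(\Delta^2-t)_+\le\mathbb E(G^2-t)_++2t\,\mathrm{Kol}(\Delta). \tag{3}$$
The first term on the right decays exponentially in $t$. A polynomial lower bound on the left side therefore gives a positive lower bound on $\mathrm{Kol}(\Delta)$.

## 4 Proof of Theorem 4

By Lemma 6(b), $\mathbb E\|w\|^2=1$ and
$$\mathbb E\big[\|w\|^2\mathbf 1\{\|w\|\ge t\}\big]=Q(|Z|\le1/t). \tag{4}$$
We bound this probability from below in a weighted form, which is also needed for Theorem 3. Let $\theta(x;S)\in[0,1]$ be a measurable function of a point $x$ and an unordered collection $S$ of $N-2$ points. Set
$$W=\sum_{i\ne j}\theta(x_i;x_{-ij})\,\theta(x_j;x_{-ij})\,v_i^2v_j^2\ \in[0,1], \tag{5}$$
where $x_{-ij}$ denotes the nodes other than $x_i$ and $x_j$.

**Lemma 7.** *Let $p(\varepsilon)=\mathbb E_Q\big[W\varepsilon^2/(\varepsilon^2+Z^2)\big]$. Then $p(\varepsilon)/\varepsilon$ is nonincreasing on $(0,\infty)$.*

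*Proof.* By symmetry it suffices to treat the term $(i,j)=(1,2)$. Fix $S=(x_3,\dots,x_N)$ and let
$$\nu(x)=\det[\phi(x),\phi(x_3),\dots,\phi(x_N)].$$
Then $c_1=\nu(x_2)$ and $c_2=-\nu(x_1)$. The term vanishes unless both are nonzero. We may thus assume that $\phi(x_3),\dots,\phi(x_N)$ are linearly independent, and integrate $x_1$ and $x_2$ over $\{\nu\ne0\}$ only.

Choose a vector $z$ with $\det[z,\phi(x_3),\dots,\phi(x_N)]=1$. Define $\beta(x)\in\mathbb R^{N-2}$ and $\alpha(x)\in\mathbb R$ by
$$\frac{\phi(x)}{\nu(x)}=z+\sum_{l\ge3}\beta_l(x)\phi(x_l),\qquad\alpha(x)=\frac{\varphi_0(x)}{\nu(x)}-\sum_{l\ge3}\beta_l(x)\varphi_0(x_l).$$
Subtracting the first equation at $x_2$ from the same equation at $x_1$ gives a linear relation among the vectors $\phi(x_i)$. That relation is unique up to scale, so
$$c=\nu(x_1)\nu(x_2)\Big(\frac1{\nu(x_1)},\ -\frac1{\nu(x_2)},\ \beta(x_2)-\beta(x_1)\Big).$$
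Put
$$\delta^2=\nu(x_1)^{-2}+\nu(x_2)^{-2}+\|\beta(x_1)-\beta(x_2)\|^2,\qquad a=\alpha(x_1)-\alpha(x_2).$$
Then $Z^2=a^2/\delta^2$ and $\|c\|^2v_1^2v_2^2=1/\delta^2$.

Write $\theta_i=\theta(x_i;S)$. Up to the factor $1/N!$, the contribution of $S$ to $p(\varepsilon)/\varepsilon$ is
$$\iint\theta_1\theta_2\,\frac{\varepsilon}{\varepsilon^2\delta^2+a^2}\,d\mu\,d\mu=\int_0^\infty\!\!\iint\theta_1\theta_2\,e^{-t\delta^2}\,\frac{e^{-ta^2/\varepsilon^2}}{\varepsilon}\,d\mu\,d\mu\,dt .$$
For each fixed $t$, insert the absolutely convergent integral
$$\frac{e^{-ta^2/\varepsilon^2}}\varepsilon=\frac1{\sqrt{4\pi t}}\int_{\mathbb R}\cos(ua)\,e^{-\varepsilon^2u^2/(4t)}\,du .$$
The contribution becomes
$$\int_0^\infty\frac1{\sqrt{4\pi t}}\int_{\mathbb R}e^{-\varepsilon^2u^2/(4t)}H(t,u)\,du\,dt,\qquad H(t,u)=\iint\theta_1\theta_2\,e^{-t\delta^2}\cos(ua)\,d\mu\,d\mu .$$
The integrand of $H$ is the product of three bounded positive semidefinite kernels in $(x_1,x_2)$:
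$$\theta_1e^{-t/\nu(x_1)^2}\cdot\theta_2e^{-t/\nu(x_2)^2},\qquad e^{-t\|\beta(x_1)-\beta(x_2)\|^2},\qquad\cos\big(u\alpha(x_1)-u\alpha(x_2)\big).$$
Hence $H\ge0$. The only factor that depends on $\varepsilon$ is nonincreasing in $\varepsilon$. Integrating over $S$ finishes the proof. ∎

**Lemma 8.** *If $\mathbb E_QW\ge\kappa>0$, then for all $\varepsilon\in(0,1]$,*
$$\mathbb E_Q\big[W\,\mathbf 1\{|Z|\le\varepsilon\}\big]\ge\frac{\kappa^{3/2}}{16\sqrt2}\,\varepsilon .$$

*Proof.* Call the left side $m$. When $|Z|>\varepsilon$,
$$\frac{(\varepsilon/4)^2}{(\varepsilon/4)^2+Z^2}\le\frac18\cdot\frac{\varepsilon^2}{\varepsilon^2+Z^2}.$$
Together with Lemma 7 this gives $p(\varepsilon/4)\le m+p(\varepsilon)/8\le m+p(\varepsilon/4)/2$. So $m\ge p(\varepsilon/4)/2$.

Now let $b=\sqrt{2/\kappa}\ge1$. Since $W\le1$ and $\mathbb E_QZ^2=1$, we have $p(b)\ge\kappa-b^{-2}=\kappa/2$. A second use of Lemma 7 gives $p(\varepsilon/4)\ge\frac{\varepsilon}{4b}\cdot\frac\kappa2$, and the claim follows. ∎

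For $\theta\equiv1$ we have $W=1-\sum_iv_i^4$. It remains to show that $v$ does not concentrate on a single node. The following bound is proved in Appendix A.

**Lemma 9.** *For a $B$-balanced basis, $\mathbb E_Q[1-\sum_iv_i^4]\ge1/(8B)$.*

**Proof of Theorem 4.** Apply Lemma 8 with $\theta\equiv1$, $\kappa=1/(8B)$ and $\varepsilon=1/t$, and use (4). The third moment equals $\int_0^\infty\mathbb E[\|w\|^2\mathbf 1\{\|w\|\ge t\}]\,dt$, which diverges. ∎

**Proof of Corollary 5.** The error has variance $\sigma_N(f)^2+s^2$. Given the nodes, the second moment of $\Delta$ is therefore at least $\lambda\|w\|^2$, where $\lambda=s^2/(s^2+\|f\|^2)$. Jensen's inequality gives $\mathbb E|\Delta|^3\ge\lambda^{3/2}\mathbb E\|w\|^3=\infty$. For $t\ge1$ it also gives
$$\mathbb E(\Delta^2-t)_+\ge\frac\lambda2\,\mathbb E\big[\|w\|^2\mathbf 1\{\|w\|^2\ge2t/\lambda\}\big]\ge\frac{(\lambda/2)^{3/2}}{512\,B^{3/2}\sqrt t}.$$
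Now apply (3). ∎

To see that the exponent is optimal, let $\mu$ be the standard Gaussian measure on $\mathbb R^{N-1}$ and let $\phi(x)=x$. This basis is $12$-balanced. Under $Q$, the vector $v$ is uniform on the sphere up to sign. So $Z=\sum_iv_i$ satisfies $Q(|Z|\le1/t)\le C/t$ for an absolute constant $C$.

## 5 Proof of Theorem 3

In this section, constants may depend on $\mu$, $d$ and the coefficient magnitudes, but not on $N$, which is taken large. On the torus, let $a_k=|\hat f(m)|$, where $m$ is the frequency of $\varphi_k$. In both settings, then, $a_k\asymp k^{-\gamma}$ and $\sigma_N^2=\sum_{k\ge N}a_k^2\asymp N^{1-2\gamma}$. Define
$$\Lambda=\sigma_N^{-2}\sum_{k\ge N}a_k^2\,w(\varphi_k)^2,\qquad Y=Z^2(1+\Lambda)=Z^2+\sigma_N^{-2}\sum_{k\ge N}a_k^2\,v(\varphi_k)^2 .$$
We show that $Z$ is often small while $Y$ is much larger than $Z^2$, so that $\Lambda$ has a heavy tail.

**Balance.** On the torus, $\varphi_k^2\le2$, so we may take $B=2$. For the Jacobi ensemble with density $\omega$, the inequality of Nevai, Erdélyi and Magnus (1994), applied in each coordinate, gives
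$$\varphi_k(x)^2\,\omega(x)\le C\prod_{l=1}^d(1-x_{(l)}^2)^{-1/2}\qquad\text{for all }k, \tag{6}$$
where $x_{(l)}$ is the $l$th coordinate of $x$. The right side is integrable. Choose a compact subset of the open cube outside which its integral is at most $1/4$. On that subset all the $\varphi_k^2$ are bounded by a single constant $B$, so the basis is $B$-balanced.

**The weight.** Let $J$ be a compact subset of the open cube with $\mu(J^c)\le1/(64B)$. On the torus, let $J$ be the whole space. Put $r=\rho N^{-1/d}$, where the constant $\rho<1/4$ is smaller than the distance from $J$ to the boundary. Define
$$\theta(x;S)=\mathbf 1\{x\in J,\ \mathrm{dist}(x,S)\ge r\},\qquad\tau_i=\min\{1,\mathrm{dist}(x_i,x_{-i})/r\}.$$
The density of $\mu$ is bounded on $J$. By (2) and a union bound over the $N-1$ points of $S$,
$$\mathbb E_Q\sum_iv_i^2\,\mathbf 1\{x_i\in J,\ \tau_i<\tau\}\le C_J\,\rho^d\tau^d\qquad(0<\tau\le1). \tag{7}$$
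Choose $\rho$ so that $C_J\rho^d\le1/(64B)$. The weight (5) satisfies
$$W\ge1-\sum_iv_i^4-2\sum_iv_i^2\,\mathbf 1\{x_i\notin J\text{ or }\tau_i<1\}.$$
Lemma 9, (2) and (7) now give $\mathbb E_QW\ge1/(16B)$. By Lemma 8,
$$\mathbb E_Q\big[W\,\mathbf 1\{|Z|\le\varepsilon\}\big]\ge c_1\varepsilon\qquad(0<\varepsilon\le1). \tag{8}$$

**Small values of $Y$.** Let $\mathcal I$ be the set of indices $i$ such that $x_i\in J$ and at most one other node lies at distance less than $r$ from $x_i$. The next lemma is proved in Appendix A by testing $v$ against bump functions.

**Lemma 10.** *Almost surely, $\sum_{i\in\mathcal I}v_i^2\tau_i^2\le CY$.*

Only indices in $\mathcal I$ contribute to $W$. So for every $\tau\in(0,1]$,
$$W\le\Big(\sum_{i\in\mathcal I}v_i^2\Big)^2\le2\sum_{i\in\mathcal I}v_i^2\,\mathbf 1\{\tau_i<\tau\}+\frac{CY^2}{\tau^4}.$$
For $y\in(0,1]$, take $\tau=y^{1/3}$. By (7) and $d\ge2$,
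$$\mathbb E_Q\big[W\,\mathbf 1\{Y\le y\}\big]\le Cy^{2/3}. \tag{9}$$

**The tail of $\Lambda$.** Set $y=c_2\varepsilon^{3/2}$, with $c_2\le1$ so small that the right side of (9) is at most $c_1\varepsilon/2$. Subtracting (9) from (8) and using $W\le1$ gives
$$Q\big(|Z|\le\varepsilon,\ Y>y\big)\ge c_1\varepsilon/2 .$$
Given $t\ge1$, choose $\varepsilon=\big(c_2/(2t+2)\big)^2$, so that $(t+1)\varepsilon^2=y/2$. Since $dP/dQ=Z^2$,
$$\mathbb E_P(\Lambda-t)_+=\mathbb E_Q\big(Y-(t+1)Z^2\big)_+\ge\frac y2\cdot\frac{c_1\varepsilon}2\ge c_3\,t^{-5}. \tag{10}$$

**Proof of part (a).** Given the nodes, the average of $\Delta_N(f)^2$ over the signs is $\Lambda$. Average (3) over the signs, use Jensen's inequality and (10), and fix a large $t$. This gives $\mathbb E_\epsilon\mathrm{Kol}(\Delta_N(f))\ge c>0$ for all large $N$.

Since $\mathrm{Kol}\le1$, Fatou's lemma gives $\mathbb E_\epsilon\limsup_N\mathrm{Kol}(\Delta_N(f))\ge c$. The error $\Delta_N(f)$ involves only the signs $\epsilon_k$ with $k\ge N$. By Kolmogorov's zero–one law, the limit superior is almost surely constant, so it is at least $c$. ∎

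**Proof of part (b).** Translating all the nodes by the same vector preserves $P$ and leaves $w$ unchanged. By Parseval's identity, the average of $\Delta_N(f)^2$ over a uniform translation is $\Lambda$. Jensen's inequality and (10) give $\mathbb E(\Delta_N(f)^2-t)_+\ge c_3t^{-5}$ for all large $N$ and all $t\ge1$. Now apply (3). ∎

## 6 Proof of Theorem 2

Let $T_k(\cos\vartheta)=\cos k\vartheta$ be the Chebyshev polynomials, and let $T(x)=(T_k(x))_{k\ge1}\in\mathbb R^{\mathbb N}$. For any finite configuration of nodes, define
$$L=\sum_iT(x_i)-\mathbb E_P\sum_iT(x_i).$$
The centering is always the one for $P=\mathrm{DPP}(V_N)$. We use two published results.

- *Linear statistics.* Under $P$, $L$ converges in law to $G=(G_k)_{k\ge1}$, where the $G_k\sim\mathcal N(0,k/4)$ are independent. Breuer and Duits (2017) prove this whenever the recurrence coefficients of $\mu$ tend to $1/2$ and $0$. That condition holds under our hypothesis by Rakhmanov (1983).
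- *Monotone coupling.* If $U\subset U'$, then samples of $\mathrm{DPP}(U)$ and $\mathrm{DPP}(U')$ can be coupled so that the first is a subset of the second (Goldman, 2010; Lyons, 2014).

By Lemma 6(a) and Cauchy–Schwarz,
$$\mathbb E|\Delta_N(f)|=\int\sqrt{dP\,dP_g}\le\sqrt{2\big(1-\mathrm{TV}(P,P_g)\big)} .$$
Take any sequence of values $N\to\infty$ and unit vectors $g=g_N\perp V_N$. It suffices to find a subsequence along which $\mathrm{TV}(P,P_g)\to1$.

**Lemma 11.** *Along a subsequence, the law of $L$ under $P_g$ converges to that of*
$$G'=G+T(X_+)-T(X_-).$$
*Here $X_+\in[-1,1]$ may depend on $G$, and $X_-\sim\mu$ is independent of $(G,X_+)$.*

*Proof.* Let $V_+=V_N\oplus\mathbb Rg$ and $P_+=\mathrm{DPP}(V_+)$. By the monotone coupling, a sample of $P_+$ is a sample of $P$ together with one more point. By tightness, $L$ under $P_+$ converges along a subsequence to $G+T(X_+)$ for some $X_+$.

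Let $\psi=\sum_{k=1}^m\psi_kT_k$ and $\langle\psi,L\rangle=\sum_k\psi_kL_k$. The second derivative of $t\mapsto\log\mathbb E_Pe^{t\langle\psi,L\rangle}$ is the variance of $\sum_i\psi(x_i)$ under the determinantal process of $V_N$ in $L^2(e^{t\psi}\mu)$. In the variance formula (1), the operator has norm at most $\|\psi\|_\infty$. It has rank at most $m$, because it annihilates polynomials of degree less than $N-m$. Therefore
$$\mathbb E_Pe^{\langle\psi,L\rangle}\le e^{m\|\psi\|_\infty^2/2}.$$
The extra point of $P_+$ changes this bound by a factor of at most $e^{\|\psi\|_\infty}$. Applying the bound to $2\psi$ gives uniform integrability, so the moment generating functions under $P_+$ converge as well.

Let $\Gamma$ be the Gram matrix of $\varphi_0,\dots,\varphi_{N-1},g$ in $L^2(e^\psi\mu)$. By (1) and Cramer's rule,
$$\frac{\mathbb E_{P_g}e^{\langle\psi,L\rangle}}{\mathbb E_{P_+}e^{\langle\psi,L\rangle}}=(\Gamma^{-1})_{00}=\sup_{h\in V_+\setminus\{0\}}\frac{(\int h\,d\mu)^2}{\int h^2e^\psi\,d\mu}.$$
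The right side is the squared norm of the projection of $e^{-\psi}$ onto $V_+$ in $L^2(e^\psi\mu)$. Since $V_+\supset V_N$ and polynomials are dense, it tends to $\int e^{-\psi}d\mu$. This is the moment generating function of $-T(X_-)$. Hence all finite-dimensional moment generating functions of $L$ under $P_g$ converge to those of $G'$. ∎

**Lemma 12.** *The laws of $G$ and $G'$ are mutually singular.*

*Proof.* For $z\in\mathbb R^{\mathbb N}$, let
$$F_m(\vartheta;z)=-\sum_{k=1}^m\frac4k\,z_k\cos k\vartheta .$$
Let $\mathcal A$ be the set of $z$ such that, for every closed interval $J\subset(0,\pi)$ with rational endpoints,
$$\sum_{j\ge1}j^{-2}\,4^{-j}\sup_{\vartheta\in J}e^{F_{2^j}(\vartheta;z)}<\infty . \tag{11}$$

*First, $G\in\mathcal A$ almost surely.* The centered Gaussian field $F=F_m(\cdot\,;G)$ has variance
$$\sum_{k\le m}\frac4k\cos^2k\vartheta=2\log m+O(1)$$
uniformly on $J$. So $\mathbb Ee^{F}\le Cm$ there. The standard deviation of $\partial_\vartheta F$ and its covariance with $F$ are both $O(m)$. Gaussian tilting then gives $\mathbb E\big[|\partial_\vartheta F|e^F\big]\le Cm^2$. Since
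$$\sup_Je^F\le\frac1{|J|}\int_Je^F+\int_J|\partial_\vartheta F|\,e^F,$$
we obtain $\mathbb E\sup_Je^F\le Cm^2$. The series (11) therefore has finite expectation.

*Second, $G'\notin\mathcal A$ almost surely.* Write $X_\pm=\cos\vartheta_\pm$ with $\vartheta_\pm\in[0,\pi]$. The point $X_-$ has a density and is independent of $X_+$. So almost surely $\vartheta_-\in(0,\pi)$ and $\vartheta_-\ne\vartheta_+$. The series $\sum_kk^{-1}\cos k\vartheta_-\cos k\vartheta_+$ then converges, and
$$F_m(\vartheta_-;G')=F_m(\vartheta_-;G)+2\log m+O(1),$$
with a random implied constant.

Given $\vartheta_-$, the sequence $F_{2^j}(\vartheta_-;G)$ has independent centered Gaussian increments and variance $2j\log2+O(1)$. For each $A$, it exceeds $A\sqrt j$ with probability bounded away from zero for large $j$. Fatou's lemma and the zero–one law give $\limsup_jF_{2^j}(\vartheta_-;G)/\sqrt j=\infty$ almost surely. So for $z=G'$ and any $J$ containing $\vartheta_-$, the terms of (11) are unbounded. ∎

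**Proof of Theorem 2.** Total variation does not increase under a measurable map, and it is lower semicontinuous under weak convergence. Along the subsequence of Lemma 11, Lemma 12 therefore gives $\mathrm{TV}(P,P_g)\to1$, as required. ∎

Two questions remain. Our results concern the error divided by its true standard deviation, and we have not determined whether it has a limit law on a smaller scale. Also, for noiseless evaluations in dimension $d\ge2$, we rule out the CLT for the integrands of Theorem 3. We do not know whether it fails there for every integrand, as it does in dimension one.

## Appendix A. Omitted proofs from Sections 4 and 5

**Proof of Lemma 9.** Let $n=N-1$. By (2),
$$\mathbb E_Q\sum_iv_i^2(1-v_i^2)=\mathbb E[1-v_X^2],$$
where $v_X$ is the entry of $v$ at $X$ for the nodes $(X,S)$. The matrix $I-vv^\top$ is the projection onto the column space of the $N\times n$ matrix with rows $\phi(x_i)^\top$. Hence, for every $z\in\mathbb R^n$,
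$$1-v_X^2\ge2\,z^\top\phi(X)-\big(z^\top\phi(X)\big)^2-\sum_{x\in S}\big(z^\top\phi(x)\big)^2 . \tag{12}$$

Let $A=\{K\le Bn\}$, and let $\Pi$ be the projection onto the orthogonal complement of $\{\phi(x):x\in S\setminus A\}$. The expected size of $S\setminus A$ is $\int_{A^c}K\,d\mu\le n/4$, so $\mathbb E\,\mathrm{tr}\,\Pi\ge3n/4$.

Take $z=\lambda\mathbf 1_A(X)\,\Pi\phi(X)$ with $\lambda>0$. Since $X$ is independent of $S$ and $\int\phi\phi^\top d\mu=I$,
$$\mathbb E\,z^\top\phi(X)\ge\lambda\Big(\mathbb E\,\mathrm{tr}\,\Pi-\int_{A^c}K\,d\mu\Big)\ge\frac{\lambda n}2,$$
$$\mathbb E\big(z^\top\phi(X)\big)^2\le\lambda^2\int_AK^2\,d\mu\le\lambda^2Bn^2,$$
$$\mathbb E\sum_{x\in S}\big(z^\top\phi(x)\big)^2\le\lambda^2\,\mathbb E\sum_{x\in S\cap A}K(x)\le\lambda^2Bn^2 .$$
The right side of (12) thus has expectation at least $\lambda n-2\lambda^2Bn^2$. At $\lambda=1/(4Bn)$ this equals $1/(8B)$. ∎

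**Proof of Lemma 10.** Fix a smooth function $\chi$ supported in the open ball of radius $1/2$, with $\chi(0)=1$. For $i\in\mathcal I$, define $h_i$ as follows. If no other node lies at distance less than $r$ from $x_i$, let $h_i(x)=\chi((x-x_i)/r)$. If there is one such node $x_j$, let
$$h_i(x)=\chi\Big(\frac{x-x_i}r\Big)\,\frac{\langle x-x_j,\ x_i-x_j\rangle}{r\,\|x_i-x_j\|}.$$
In both cases $h_i(x_i)=\tau_i$, and $h_i$ vanishes at all other nodes. Its derivatives of order $q$ are bounded by $C_qr^{-q}$, and its support has $\mu$-measure at most $Cr^d$. No point lies in three of the supports, since one of the nodes would then have two neighbors at distance less than $r$.

Put
$$M=\sum_{i\in\mathcal I}v_i^2\tau_i^2,\qquad h=\sum_{i\in\mathcal I}v_i\tau_ih_i,\qquad\hat h_k=\int h\varphi_k\,d\mu .$$
Then $v(h)=M$ and $\hat h_0^2\le\|h\|^2\le CM$.

In both settings, the $\varphi_k$ are eigenfunctions of a symmetric second-order differential operator $\mathcal L$ with polynomial coefficients. It is the negative Laplacian on the torus, and the sum of the coordinate Jacobi operators on the cube. The eigenvalues satisfy $\lambda_k\ge ck^{2/d}$. Fix an integer $q\ge\gamma d/2$. The bounds on the $h_i$ give
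$$\sum_k\lambda_k^{2q}\,\hat h_k^2=\|\mathcal L^qh\|^2\le Cr^{d-4q}M\le CN^{4q/d-1}M .$$
For $k\ge N$,
$$\frac{\sigma_N^2}{a_k^2}\le CN\Big(\frac kN\Big)^{2\gamma}\le CN\Big(\frac kN\Big)^{4q/d}\le CN^{1-4q/d}\lambda_k^{2q}.$$
Combining the last two displays yields $\sum_{k\ge N}\hat h_k^2\,\sigma_N^2/a_k^2\le CM$.

The coefficients of $h$ decay faster than any power of $k$. The $\varphi_k$ are uniformly bounded on the torus and, by (6), on compact subsets of the open cube. The expansion of $h$ therefore converges to $h$ at every node. Since $v$ annihilates $V^\circ$, Cauchy–Schwarz gives
$$M=\hat h_0Z+\sum_{k\ge N}\hat h_k\,v(\varphi_k)\le\Big(\hat h_0^2+\sum_{k\ge N}\frac{\hat h_k^2\,\sigma_N^2}{a_k^2}\Big)^{1/2}\sqrt Y\le\sqrt{CMY}.$$
Hence $M\le CY$. ∎
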